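# How Many Alternatives Does a Lower Bound for Bandwidth Selection Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hall and Marron obtained lower bounds for the relative error of selecting the MISE-optimal bandwidth, using first two alternative densities and then exponentially many. We determine, for every $N$, the order of the best bound that $N$ alternatives can give. The kernel is nonnegative, symmetric, twice continuously differentiable and compactly supported. The densities have support in a fixed interval and lie in a Hölder or Sobolev ball of smoothness $2+\nu$, where $\nu>0$.

For $0<\nu<2$, two alternatives already improve the many-alternative bound in Hall and Marron's 1988 report by a power of $n$, and so does a regular one-parameter family. For $0<\nu<9/4$, the minimax rate of the whole ball is reached if and only if $\log N$ is at least of order $\min\{n^{1/10},n^{1/(4\nu+9)}\}$. In intermediate ranges of $N$ we find exact constants, and the limiting minimax error probability is a step function with values $0,1/2,2/3,\ldots$.

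*Key words:* bandwidth selection, density estimation, minimax lower bounds, quadratic functionals, soft covering.

*Subject classification:* Primary 62G07; secondary 62C20.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent with density $f$, and write

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad M(h,f)=E_f\int(\hat f_h-f)^2 .$$

Let $h_f$ minimize the Mean Integrated Squared Error (MISE) $M(h,f)$. Hall and Marron (1988) asked how closely a data-driven bandwidth can approximate $h_f$. From two alternative densities they obtained the lower bound $n^{-1/2}$ for the relative error. For densities with $2+\nu$ derivatives, their Theorem 3.2 gives the bound

$$n^{-\rho},\qquad \rho=\frac{1+4\nu}{10+4\nu}, \tag{1.1}$$

which is stronger when $\nu<2$. Its proof uses $2^m$ alternatives, with $m\asymp n^{1/(5+2\nu)}$, and they regard this growth as the cost of the improvement.

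The present paper calculates that cost. For a smoothness class $\mathcal C$, define

$$p_n(N,\delta)=\sup_{F\subset\mathcal C,\ |F|\le N}\ \inf_{\hat h}\ \sup_{f\in F}P_f\big(|\hat h-h_f|/h_f>\delta\big). \tag{1.2}$$

The value $N=\infty$ corresponds to the whole class. The set $F$ may depend on $n$, and the selector $\hat h$ may depend on $F$. An upper bound for $p_n$ therefore limits every possible lower-bound argument that uses $N$ alternatives.

The case $\nu=1$ illustrates the answer. Here (1.1) is $n^{-5/14}$. The best bound from $N$ alternatives is of order

$$(\log N/n)^{1/3},$$

from $N=2$ until $\log N\asymp n^{1/13}$. At that point it equals $n^{-4/13}$, and further alternatives do not change its order.

The two ends of this scale are connected with well-known work. The rate $n^{-1/2}$ is attained for smooth enough densities (Hall, Sheather, Jones and Marron 1991), and its best constant is due to Fan and Marron (1992). Bickel and Ritov (1988) found the rate $n^{-4\nu/(4\nu+9)}$ for estimating $\int(f'')^2$ when $\nu<9/4$. Our rate at $N=\infty$ combines these with the cross-validation rate $n^{-1/10}$ of Hall and Marron (1987a,b). We claim no novelty for that endpoint; see also Hall and Marron (1991), the journal version of the report. Two-point bounds are governed by a modulus of continuity (Donoho and Liu 1991), and their inadequacy for quadratic functionals is discussed by Donoho and Nussbaum (1990).

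Closest in spirit to our problem is the work of Balakrishnan, Kennedy and Wasserman (2023). They show that one-step estimators of quadratic functionals are rate optimal when only the accuracy of a pilot estimator is assumed. They do not restrict the number of alternatives. To our knowledge, the dependence of (1.2) on $N$, the point at which it saturates, and the exact limits given below are new.

Section 2 treats a fixed number of alternatives and gives a parametric example. Section 3 treats growing classes. Section 4 contains the proofs.

## 2. Bounds from a Fixed Number of Alternatives

### 2.1 Setting and Summary

Throughout, $K$ is a symmetric, compactly supported probability density with two continuous derivatives. Fix $\nu>0$ and put $s=2+\nu$. Write $\|\cdot\|$ for the $L^2$ norm, $\phi_g(t)=\int e^{itx}g(x)\,dx$, and $d\mu_g=(2\pi)^{-1}|\phi_g(t)|^2dt$. With $\ell$ the largest integer strictly below $s$, define the seminorms

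$$|g|_G=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{s-\ell}},\qquad |g|_S=\Big(\int|t|^{2s}d\mu_g\Big)^{1/2}.$$

Let $G_\nu(B)$ be the set of densities that vanish outside $(-B,B)$ and satisfy $|f|_G\le B$. This is Hall and Marron's class. Let $S_\nu(B)$ be its Sobolev analogue, defined by $|f|_S\le B$.

The class $\mathcal C$ is either of these. We assume that some member has seminorm strictly less than $B$, which is true for all large $B$. If the minimizer $h_f$ is not unique, any choice may be made. Selectors may be randomized, so guessing gives $p_n(N,\delta)\le1-1/N$.

The rate that governs this section is

$$a_n=\begin{cases}n^{-(1+2\nu)/10},&0<\nu\le1/2,\\ n^{-\nu/(2+\nu)},&1/2\le\nu\le2,\\ n^{-1/2},&\nu\ge2.\end{cases}$$

Section 2.2 shows that it is the best two-alternative bound. Section 2.3 shows that it nearly holds within one regular parametric model.

### 2.2 The Best Two-Alternative Bound

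**Theorem 2.1.** *Under the assumptions of Section 2.1, for each fixed finite $N\ge2$,*

$$p_n(N,\delta_n)\to\begin{cases}1-1/N&\text{if }\delta_n/a_n\to0,\\ 0&\text{if }\delta_n/a_n\to\infty.\end{cases}$$

**Remark 2.2.1.** Each of the inequalities $(1+2\nu)/10<\rho$ and $\nu/(2+\nu)<\rho$ is equivalent to $\nu<2$. For $0<\nu<2$, two alternatives therefore improve on the order of (1.1). Since $p_n$ increases with $N$, the error probability tends to one as soon as $N\to\infty$, however slowly.

### 2.3 Example: A Regular One-Parameter Family

In Hall and Marron's scale example, parametric knowledge allows $h_f$ to be estimated at rate $n^{-1/2}$. This need not be so in other regular models.

**Theorem 2.2.** *Under the assumptions of Section 2.1, let $0<\nu<2$ and let $\epsilon_n$ be positive and tend to zero. There is a family $\{f_\theta:|\theta|\le\theta_0\}\subset\mathcal C$, not depending on $n$, with the following properties. It is continuously differentiable in the supremum norm, its Fisher information is continuous and positive, and $\theta$ can be estimated uniformly at rate $n^{-1/2}$. Nevertheless,*

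$$\inf_{\hat h}\sup_\theta P_{f_\theta}\big(|\hat h-h_{f_\theta}|/h_{f_\theta}>\epsilon_na_n\big)\to1 .$$

*Conversely, consider any family in $\mathcal C$ that is indexed by a bounded subset of $\mathbb R^d$ and is Lipschitz in the supremum norm. On it, some selector has relative error $O_p\{a_n(\log n)^{1/2}\}$ uniformly.*

## 3. Bounds from a Growing Number of Alternatives

### 3.1 Notation and Summary

Define

$$b_n(L)=\min\{Ln^{-1/5},\,(L/n)^{\nu/(2+\nu)}\},\qquad \Lambda_n=\min\{n^{1/10},\,n^{1/(4\nu+9)}\},$$

$$r_n(N)=a_n+b_n\big(\min\{\log N,\Lambda_n\}\big).$$

Section 3.2 identifies $r_n(N)$ as the order of the best bound. Section 3.3 gives exact constants in ranges where the second term dominates but has not yet saturated.

### 3.2 The Rate for Every Number of Alternatives

**Theorem 3.1.** *Under the assumptions of Section 2.1, let $N=N_n$ be any sequence in $\{2,3,\ldots,\infty\}$.*

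*(i) If $\delta_n/r_n(N)\to\infty$, then $p_n(N,\delta_n)\to0$.*

*(ii) If $\delta_n/r_n(N)\to0$, then $p_n(N,\delta_n)=1-1/N-o(1)$.*

**Remark 3.2.1.** For $0<\nu<9/4$ we have

$$b_n(\Lambda_n)=n^{-\max\{1/10,\ 4\nu/(4\nu+9)\}},\qquad a_n=o\{b_n(\Lambda_n)\}.$$

Hence $N$ alternatives can give the minimax rate of the whole class if and only if $\liminf(\log N)/\Lambda_n>0$. The usual construction, which attaches every possible choice of signs to disjoint bumps, has $\log N\asymp\Lambda_n^2$. The square root of this is necessary and sufficient. For $\nu\ge9/4$, two alternatives give the full rate.

**Remark 3.2.2.** Very large classes may achieve no better order than a pair. If $\nu<1/2$, then $r_n(N)\asymp a_n$ whenever $\log N=O(n^{(1-2\nu)/10})$. If $\nu>2$, root-$n$ selection is possible on every class with $\log N=O(n^{(\nu-2)/(2\nu)})$.

**Remark 3.2.3.** For the minimizer of Integrated Squared Error, Hall and Marron obtain the bound $n^{-1/10}$ from two alternatives. For $h_f$, with $\nu>0$, that bound requires both $\nu\le1/4$ and $\log N\ge cn^{1/10}$.

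### 3.3 Exact Constants

Put $R_f=\|f''\|^2$, $k_2=\int x^2K$, $c_K=\|K\|^2/k_2^2$ and $\kappa=\phi_K$. Let

$$w(u)=-2u\kappa'(u)\{1-\kappa(u)\},\qquad w_+=\sup w,\qquad w_-=\inf w .$$

Define the finite positive constants

$$\Gamma_1=\frac{(w_+-w_-)\,c_K^{1/5}}{5\|K\|^2}\ \sup_{f\in\mathcal C}\frac{\|f\|_\infty}{R_f^{1/5}},\qquad
\Gamma_2=\sup_{f\in S_\nu(B)}\frac{(2\|f\|_\infty)^{\nu/s}\,(B^2-|f|_S^2)^{2/s}}{10R_f}.$$

**Theorem 3.2.** *Under the assumptions of Section 2.1, suppose that $L=\log N$ satisfies $L=o(\Lambda_n)$ and $a_n=o\{b_n(L)\}$. Suppose also that one of the following holds:*

*(a) $L/n^{(1-2\nu)/5}\to0$, and $\Gamma=\Gamma_1$;*

*(b) $L/n^{(1-2\nu)/5}\to\infty$, $\mathcal C=S_\nu(B)$, and $\Gamma=\Gamma_2$.*

*Then for every $c>0$ such that $\Gamma/c$ is not an integer,*

$$p_n\{N,\,c\,b_n(L)\}\to1-\frac1{\lceil\Gamma/c\rceil}.$$

**Remark 3.3.1.** For $1/2\le\nu\le2$, case (b) covers every $N\to\infty$ with $\log N=o(\Lambda_n)$. On every set of $N$ densities in $S_\nu(B)$, some selector then has relative error at most $(\Gamma_2+\epsilon)(\log N/n)^{\nu/s}$, with probability tending to one. On a suitable set, every selector exceeds $(\Gamma_2-\epsilon)(\log N/n)^{\nu/s}$ with worst-case probability at least $1/2-o(1)$. We do not determine the constant for $G_\nu(B)$ in range (b).

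## 4. Proofs

Constants $c,C$ are positive and may change from line to line. Remainders are uniform over the densities under consideration. Put

$$T_n(L)=\min\{(n/L)^{1/(2s)},\,n^{1/5}\},\qquad T_n=T_n(1).$$

Direct calculation gives

$$a_n=n^{-1/2}T_n^{\max(4-s,0)},\qquad b_n(L)=T_n(L)^4L/n,\qquad T_n(\Lambda_n)=\Lambda_n^2 .$$

Also $b_n(L)=O(a_n)$ for bounded $L$. The hypotheses of Theorem 3.2 therefore force $L\to\infty$ and $\nu<9/4$.

### 4.1 Reduction to a Quadratic Functional

For $f\in\mathcal C$ and $U>0$,

$$\mu_f(|t|>U)\le CU^{-2s}. \tag{4.1}$$

This is immediate for $S_\nu(B)$. For $G_\nu(B)$, average the inequality

$$2\int t^{2\ell}(1-\cos ty)\,d\mu_f=\|f^{(\ell)}(\cdot+y)-f^{(\ell)}\|^2\le Cy^{2(s-\ell)}$$

over $0\le y\le2/U$.

By (4.1), the common support, and lower semicontinuity of the seminorms, the convex set $\mathcal C$ is compact in the Sobolev space $H^2$. Consequently $R_f$ and $\|f\|_\infty$ are bounded away from zero and infinity, and are uniformly continuous on $\mathcal C$ for the $L^2$ distance. We also have

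$$n^{-1}\int\min(|t|,T_n)^8\,d\mu_f\le Ca_n^2. \tag{4.2}$$

This follows from (4.1) if $s\ne4$, and from $\|f^{(4)}\|\le C$ if $s=4$.

Set $W(u)=w(u)/(k_2^2u^4)$. This function is smooth and even, with $W(0)=1$ and

$$|W(u)-1|+|uW'(u)|\le C\min(1,u^2).$$

Put $m_h(t)=t^4W(ht)$ and $Q_h(g)=\int m_h\,d\mu_g$, and let $Q_h(\cdot,\cdot)$ be the associated bilinear form. A dot denotes $h\,\partial/\partial h$. The assumptions on $K$ make $u\kappa'$ and $u^2\kappa''$ bounded and square integrable, so the same is true of $w$ and $uw'$. Thus, for $h\asymp n^{-1/5}$,

$$|m_h|+|\dot m_h|\le C\min(|t|,n^{1/5})^4,\qquad \int(m_h^2+\dot m_h^2)\,dt\le Cn^{9/5}. \tag{4.3}$$

**Lemma 4.1.** *There is an interval $H_n=[c_1n^{-1/5},c_2n^{-1/5}]$ which, for large $n$, contains $[h_f/2,2h_f]$ for all $f\in\mathcal C$. Uniformly in $h\in H_n$, we have $Q_h(f)=R_f+o(1)$ and*

$$\log\{nh^5Q_h(f)/c_K\}=\{5+o(1)\}\log(h/h_f)+O(n^{-3/5}). \tag{4.4}$$

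*Proof.* Parseval's identity gives

$$M(h,f)=\int\{1-\kappa(ht)\}^2d\mu_f+\frac{\|K\|^2}{nh}-\frac1n\int\kappa(ht)^2d\mu_f .$$

Now $1-\kappa(u)\asymp\min(u^2,1)$, and $|\phi_f(t)|\ge\cos1$ for $|t|\le1/B$. The first term therefore lies between $c\min(h^4,1)$ and $Ch^4$. The last term is $O(1/n)$. Comparison with $h=n^{-1/5}$ shows that minimizers exist and are uniformly of order $n^{-1/5}$.

On $H_n$, differentiation gives

$$\frac{\partial M}{\partial h}=\frac{\|K\|^2}{nh^2}\big\{nh^5Q_h(f)/c_K-1+O(h^3)\big\}.$$

So the left side of (4.4) is $O(n^{-3/5})$ at $h_f$. With $\gamma=\min(\nu,1)$, (4.1) yields

$$|Q_h(f)-R_f|+|\dot Q_h(f)|\le Ch^\gamma\int|t|^{4+\gamma}d\mu_f=o(1).$$

The derivative of the left side of (4.4) with respect to $\log h$ is thus $5+o(1)$. ∎

The lemma shows that $h_f\sim\{c_K/(nR_f)\}^{1/5}$. It also shows that, for $f,g\in\mathcal C$,

$$\log(h_f/h_g)=\{1/5+o(1)\}\log\{Q_{h_f}(g)/Q_{h_f}(f)\}+O(n^{-3/5}). \tag{4.5}$$

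Given an estimator $\hat Q_h$ that is continuous in $h$, let $\hat h$ be the smallest root in $H_n$ of $nh^5\hat Q_h=c_K$. If there is no root, let $\hat h=n^{-1/5}$. When $\sup_{H_n}|\hat Q_h-Q_h(f)|=o(1)$, a root exists, by (4.4) at the endpoints of $H_n$. Moreover,

$$\log(\hat h/h_f)=\{1+o(1)\}\frac{Q_{\hat h}(f)-\hat Q_{\hat h}}{5R_f}+O(n^{-3/5}). \tag{4.6}$$

To control suprema over $H_n$ we shall use

$$E\sup_{H_n}|Y_h|\le C\sup_{H_n}\big(E|Y_h|+E|\dot Y_h|\big), \tag{4.7}$$

which holds for continuously differentiable processes by the fundamental theorem of calculus.

### 4.2 Proof of the Upper Bounds in Theorems 2.1 and 3.1

The pilot estimator is the averaged Bayes predictive density of Barron (1987) and Yang and Barron (1999). We need a probability bound for it with the correct leading constant.

**Lemma 4.2.** *Let $F\subset\mathcal C$ have at most $e^L$ elements. There is an estimator $\bar f\in\mathcal C$, based on $m$ observations, such that for all $f\in F$, $0<\lambda<1$ and $x>0$,*

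$$\|\bar f-f\|^2\le\frac{2\max(\|f\|_\infty,\|\bar f\|_\infty)\,(L+x/\lambda)}{(1-\lambda)m}$$

*with $P_f$-probability at least $1-e^{-x}$.*

*Proof.* Let $q_i$ be the posterior mean density given $X_1,\ldots,X_{i-1}$, under the uniform prior on $F$. Put $\bar f=m^{-1}\sum_{i\le m}q_i$. The product $\prod q_i(X_i)$ is the marginal likelihood, so it is at least $e^{-L}\prod f(X_i)$.

Let $A_i=\int q_i^\lambda f^{1-\lambda}$. By successive conditioning, $\prod_i[\{q_i(X_i)/f(X_i)\}^\lambda/A_i]$ has mean one. By concavity and Markov's inequality, with probability at least $1-e^{-x}$,

$$m\Big(1-\int\bar f^\lambda f^{1-\lambda}\Big)\le\sum(1-A_i)\le-\sum\log A_i\le\lambda L+x .$$

To finish, integrate the inequality

$$\lambda y+(1-\lambda)z-y^\lambda z^{1-\lambda}\ge\frac{\lambda(1-\lambda)(y-z)^2}{2\max(y,z)}$$

with $y=\bar f$ and $z=f$. This inequality (Cartwright and Field 1978) follows from Taylor's theorem in the smaller of the two variables. ∎

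**The case $L=\log N\le\Lambda_n$.** Compute $\bar f$ from a fixed proportion of the sample, and let $P'$ be the empirical distribution of the rest. For $T\asymp(n/L)^{1/(2s)}$, define $\tilde f$, $u_h$ and $\hat Q_h$ by

$$\phi_{\tilde f}=\frac{\phi_{\bar f}}{1+|t/T|^{2s}},\qquad \phi_{u_h}=m_h\phi_{\tilde f},\qquad \hat Q_h=2P'u_h-Q_h(\tilde f). \tag{4.8}$$

Then

$$Q_h(f)-\hat Q_h=Q_h(f-\tilde f)-2\Big(P'u_h-\int u_hf\Big).$$

By (4.3), both $|\phi_{u_h}|$ and $|\phi_{\dot u_h}|$ are at most $C\min(|t|,T_n)^4|\phi_{\bar f}|$. Condition on the first part of the sample, and apply (4.2), (4.7) and the boundedness of $f$. This gives

$$\sup_{H_n}|Q_h(f)-\hat Q_h-Q_h(f-\tilde f)|=O_p(a_n). \tag{4.9}$$

By (4.1),

$$\|\tilde f-\bar f\|^2\le\int\min(1,|t/T|^{4s})\,d\mu_{\bar f}\le CT^{-2s}.$$

Combining this with Lemma 4.2, and with (4.1) for $f$ and $\bar f$, we find that simultaneously for all $U\ge0$,

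$$\mu_{f-\tilde f}(|t|>U)\le O_p(1)\max(U,T)^{-2s}. \tag{4.10}$$

Hence, by (4.3),

$$\sup_{H_n}|Q_h(f-\tilde f)|=O_p\big(\min\{n^{4/5}T^{-2s},T^{4-2s}\}\big)=O_p\{b_n(L)\}.$$

Now (4.6) gives relative error $O_p\{a_n+b_n(L)\}$.

**The case $\log N>\Lambda_n$.** Here a standard U-statistic works on all of $\mathcal C$. Let $U=\Lambda_n^2$ if $\nu\ge1/4$, and $U=n$ otherwise. Put

$$J_h(x)=\frac1{2\pi}\int_{|t|\le U}m_h(t)\cos(tx)\,dt,\qquad \hat Q_h=\frac1{n(n-1)}\sum_{i\ne j}J_h(X_i-X_j).$$

The absolute bias is at most $\int_{|t|>U}|m_h|\,d\mu_f$. This is bounded by $C\min(U^{-2\nu},n^{4/5}U^{-2s})\le Cb_n(\Lambda_n)$.

By Hoeffding's decomposition, (4.2) and (4.3), the variance is at most

$$C\big(n^{-1}\|J_h*f\|^2+n^{-2}\|J_h\|^2\big)\le C\big(a_n^2+n^{-2}\Lambda_n^{18}\big)=C\{a_n^2+b_n(\Lambda_n)^2\}.$$

Here we used $\min(U,n^{1/5})=\Lambda_n^2\le T_n$. The same variance bound holds with $\dot J_h$ in place of $J_h$. An application of (4.7) and (4.6) completes the proof. ∎

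### 4.3 Proof of the Lower Bound in Theorem 2.1

Call $f_0\in\mathcal C$ an *interior* density if it is infinitely differentiable and its seminorm is below $B$. Every $f\in\mathcal C$ is an $H^2$ limit of interior densities whose seminorms have upper limit at most that of $f$. To see this, mix $f$ with a small amount of a density of seminorm below $B$, contract the support slightly by rescaling, and mollify.

All our lower bounds use the following observation, in which $P_f$ is the law of the whole sample.

**Testing bound.** *Let $F_1,\ldots,F_k$ be finite lists of densities. Suppose that the average of $P_f$ over each list is within $\epsilon$, in total variation, of one law $P_0$. Suppose also that intervals $[(1-\delta)h_f,(1+\delta)h_f]$ arising from different lists are disjoint. Then for every selector there is a listed density under which the relative error exceeds $\delta$ with probability at least $1-1/k-\epsilon$.*

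Indeed, the $k$ events that $\hat h$ lies in an interval from the $i$th list are disjoint. One of them has $P_0$-probability at most $1/k$, and hence average probability at most $1/k+\epsilon$ over its own list.

**Lemma 4.3.** *Let $g(x)=v(x)\sin T(x-x_0)$, where $v$ is smooth and compactly supported, and $\|v^{(j)}\|\le C_jD^j\|v\|$ for all $j$. If $D/T\to0$ and $T=O(n^{1/5})$, then uniformly on $H_n$,*

$$\|g\|^2\sim\|v\|^2/2,\qquad |g|_S^2\sim T^{2s}\|g\|^2,\qquad Q_h(g)=\{W(hT)+o(1)\}T^4\|g\|^2 .$$

*Proof.* The transform $\phi_g$ is a combination of $\phi_v(t+T)$ and $\phi_v(t-T)$, with coefficients of modulus $1/2$. By hypothesis, $\int t^{2j}d\mu_v\le C_j^2D^{2j}\|v\|^2$.

By Markov's inequality, each window $|t\pm T|\le(DT)^{1/2}$ has $\mu_g$-mass $\{1/4+o(1)\}\|v\|^2$. For every fixed $q\ge0$, the integral of $1+|t/T|^q$ against $\mu_g$ outside the windows is $o(\|v\|^2)$. Inside the windows, $|t|/T\to1$ and $W(ht)-W(hT)\to0$. ∎

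Fix an interior $f_0$ and a compact interval $I$, with midpoint $x_0$, on which $f_0>0$. Let $v\ne0$ be smooth, supported in $I$ and symmetric about $x_0$. Put

$$g_T(x)=v(x)\sin T(x-x_0).$$

Then $\int g_T=0$, and both seminorms of $g_T$ are at most $CT^s$ for $T\ge1$. Let $0<\eta<1$ be small enough that

$$1/2\le W(hT)\le2\qquad\text{for }h\in H_n,\ 0\le T\le\eta n^{1/5}. \tag{4.11}$$

We shall use the identity

$$Q_h(f_0+y'g)-Q_h(f_0+yg)=(y'-y)\{2Q_h(f_0,g)+(y+y')Q_h(g)\}. \tag{4.12}$$

In it, $Q_h(f_0,g)=O(\|g\|)$, because $f_0$ is smooth.

Suppose first that $s<4$. Fix $k$ and $0<\sigma\le1/(2k)$, put $T=\eta T_n$, and let

$$f_i=f_0+(T_n^{-s}+i\sigma n^{-1/2})g_T,\qquad 1\le i\le k.$$

Since $n^{-1/2}\le T_n^{-s}$, the perturbations have seminorm at most $C\eta^s$. They also tend uniformly to zero. Thus $f_i\in\mathcal C$ for small $\eta$ and large $n$.

The chi-squared divergence between $f_i$ and $f_1$ is at most $C(k\sigma)^2/n$, so $P_{f_i}$ is within $Ck\sigma$ of $P_{f_1}$. By Lemma 4.3, (4.12) and (4.5), the numbers $\log h_{f_i}$ are separated by at least

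$$c\sigma n^{-1/2}T_n^{4-s}=c\sigma a_n .$$

For $\delta_n=o(a_n)$, the testing bound gives $\liminf p_n(k,\delta_n)\ge1-1/k-Ck\sigma$. Now let $\sigma\to0$.

If $s\ge4$, we may assume that $\int f_0''g_1''\ne0$, by adding a small multiple of $g_1$ to $f_0$ if necessary. Use $f_i=f_0+i\sigma n^{-1/2}g_1$. Since $Q_h(f_0,g_1)\to\int f_0''g_1''$, the same argument applies, with separation $c\sigma n^{-1/2}$. ∎

### 4.4 Proof of Theorem 2.2

Retain $f_0$, $g_T$ and $\eta$. Let $j(n)$ be the largest integer $j$ with $2^{j/s}\le\eta T_n$, and put

$$\lambda_j=\max\big[1/j,\ \sup\{\epsilon_n^{1/3}:j(n)\ge j\}\big].$$

Then $\lambda_j\to0$ and $\epsilon_n=o(\lambda_{j(n)}^2)$. Choose a smooth function $\zeta$, supported in $(1,2)$, with $\zeta(y)=y$ on $[5/4,7/4]$. Define

$$f_\theta=f_0+\theta g_1+\sum_{j\ge1}\lambda_j2^{-j}\zeta(2^j\theta)\,g_{2^{j/s}} .$$

At most one summand is nonzero at each $\theta$. The seminorm of the $j$th summand and the supremum norm of its $\theta$-derivative are both $O(\lambda_j)$.

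For small $\theta_0$, the family therefore lies in $\mathcal C$, is bounded away from zero on $I$, and is continuously differentiable, including at $\theta=0$. Its derivative is supported in $I$ and is uniformly close to $g_1$. Hence the Fisher information is continuous and positive. Also $(d/d\theta)\int g_1f_\theta\ge\|g_1\|^2/2$, so the method of moments estimates $\theta$ at rate $n^{-1/2}$.

Take $j=j(n)$ and $T=2^{j/s}\asymp T_n$. On the interval $2^{-j}[5/4,7/4]$ we have $f_\theta=f_0+\theta g$, where $g=g_1+\lambda_jg_T$. This interval contains $k$ points at spacing $\sigma n^{-1/2}$, and their sample laws are within $Ck\sigma$ of each other.

Since $\lambda_j\ge1/j$, we have $Q_h(g)\ge c\lambda_j^2T^4$ and $\theta Q_h(g)\to\infty$. By (4.12) and (4.5), the log-bandwidths at these points are separated by $c\sigma\lambda_j^2a_n$, which is of larger order than $\epsilon_na_n$. Apply the testing bound, and then let $\sigma\to0$ and $k\to\infty$.

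For the converse, take an $n^{-2}$-net of the family in the supremum norm, with $O(n^{2d})$ elements. Replacing a density by its nearest net point changes the sample law by $O(1/n)$. By (4.3) and (4.5), it changes $\log h_f$ by $O(n^{-3/5})$. Section 4.2, applied to the net, gives the rate $a_n+b_n(\log n)=O\{a_n(\log n)^{1/2}\}$. ∎

### 4.5 Proof of the Lower Bound in Theorem 3.1

We start with random signs on disjoint bumps, as in Bickel and Ritov (1988), but keep only a small random selection of the sign vectors. The selection step is the soft covering argument of Wyner (1975) and Han and Verdú (1993).

**Lemma 4.4.** *Let $\nu<9/4$, $L\to\infty$, $L=o(\Lambda_n)$ and $T\asymp T_n(L)$. Fix an interior $f_0$ and $0<\beta<1$, and put*

$$V=2\beta\|f_0\|_\infty L/n.$$

*There is a list of $o(e^L)$ densities $f$, vanishing outside $(-B,B)$, whose average sample law is within $o(1)$ of $P_{f_0}$. For large $n$, and uniformly over the list,*

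$$|f-f_0|_G\le C(f_0,\beta)V^{1/2}T^s,\qquad |f|_S^2=|f_0|_S^2+VT^{2s}+o(1). \tag{4.13}$$

*If the list lies in $\mathcal C$, then also*

$$\log(h_{f_0}/h_f)=\{W(h_{f_0}T)+o(1)\}\frac{T^4V}{5R_{f_0}}. \tag{4.14}$$

*Proof.* **Construction.** Choose a compact interval $I$ on which $f_0\ge\beta^{1/2}\|f_0\|_\infty$. Since $T\ge c\Lambda_n^2$, we can choose integers $q\to\infty$ so slowly that $D=T/(2\pi q)$ satisfies $L^2=o(D)$.

Let $\chi\ne0$ be smooth, even and supported in $(-1/2,1/2)$. There are of order $D$ integers $j$ for which $[(j-\frac12)/D,(j+\frac12)/D]\subset I$. For these $j$, and for signs $\tau_j=\pm1$, put

$$\psi_j(x)=A\chi(Dx-j)\sin Tx,\qquad g_\tau=\sum_j\tau_j\psi_j,\qquad f_\tau=f_0+g_\tau .$$

Choose $A>0$ so that $\|g_\tau\|^2=V$. Lemma 4.3 gives $A\asymp V^{1/2}\to0$. Each $\psi_j$ is odd about $j/D$, so $f_\tau$ is a density for large $n$.

**Smoothness and bandwidths.** The bounds $\|g_\tau^{(i)}\|_\infty\le C_iAT^i$ give the first part of (4.13). Lemma 4.3 gives the second, because the Sobolev inner product of $f_0$ and $g_\tau$ is $O(V^{1/2})$.

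Integration by parts within one cell shows that the primitive of $g_\tau$, which is supported in $I$, is $O(A/T)$. The function with Fourier transform $m_h\phi_{f_0}$ has a uniformly bounded derivative. Hence

$$Q_h(f_0,g_\tau)=O(V^{1/2}/T)=o(T^4V).$$

The last step holds because $s<5$ and

$$T^5V^{1/2}\asymp\min\{(n/L)^{(5-s)/(2s)},(nL)^{1/2}\}\to\infty .$$

Also $T^4V\asymp b_n(L)$. This tends to zero and, since $\nu/s<9/17$, is of larger order than $n^{-3/5}$. Lemma 4.3 and (4.5) now give (4.14).

**The full mixture.** Let $E_0$ denote expectation under $f_0$. Put $Z_\tau=dP_{f_\tau}/dP_{f_0}$, and let $\bar Z$ be its average over all $\tau$. With $\pi_j=\int\psi_j^2/f_0\le CV/D$, we have

$$E_0Z_\tau Z_{\tau'}=\Big(1+\sum_j\tau_j\tau_j'\pi_j\Big)^n .$$

Averaging over $\tau$ and $\tau'$ gives

$$E_0\bar Z^2\le\prod_j\cosh(n\pi_j)\le\exp(CL^2/D)\to1 .$$

Thus $E_0|\bar Z-1|\to0$.

**Selection of sign vectors.** The ratio $g_\tau/f_0$ tends uniformly to zero on $I$. Under $f_\tau$, the variable $\log Z_\tau$ therefore has variance $O(L)$ and mean

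$$\{1/2+o(1)\}\,n\int g_\tau^2/f_0\le\{\beta^{1/2}+o(1)\}L .$$

With $\Theta=\exp(\beta^{1/4}L)$, Chebyshev's inequality gives $\max_\tau P_{f_\tau}(Z_\tau>\Theta)\to0$.

Draw $N'=\lceil\exp(\beta^{1/8}L)\rceil=o(e^L)$ independent uniform sign vectors $\tau^1,\ldots,\tau^{N'}$. Split each $Z_\tau$ according to whether $Z_\tau\le\Theta$. The two parts satisfy

$$E_0\{Z_\tau^21(Z_\tau\le\Theta)\}\le\Theta,\qquad E_0\{Z_\tau1(Z_\tau>\Theta)\}=P_{f_\tau}(Z_\tau>\Theta).$$

Use a variance bound for the first part and the triangle inequality for the second. With the outer expectation taken over the signs, we obtain

$$E\,E_0\Big|\frac1{N'}\sum_iZ_{\tau^i}-\bar Z\Big|\le(\Theta/N')^{1/2}+2\max_\tau P_{f_\tau}(Z_\tau>\Theta)\to0 .$$

Some realization of the sign vectors therefore gives the required list. ∎

We now prove Theorem 3.1(ii). By passing to subsequences, we may assume that $N$ is either constant and finite, or tends to infinity. Theorem 2.1 covers the first case. It also covers the second when $r_n(N)=O(a_n)$.

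It remains to treat $\nu<9/4$ and $\delta_n=o\{b_n(L_0)\}$, where $L_0=\min(\log N,\Lambda_n)\to\infty$. Note that $b_n(\epsilon L_0)\ge\epsilon b_n(L_0)$ for $\epsilon\le1$. We may therefore choose $L=o(L_0)$ with $L\to\infty$ and $\delta_n=o\{b_n(L)\}$.

Fix $k$, and apply Lemma 4.4 with $\beta=1/2$ and $T=2^{-i}\eta T_n(L)$, for $i=1,\ldots,k$. Here $VT^{2s}\le C\eta^{2s}$, so by (4.13) all $k$ lists lie in $\mathcal C$ if $\eta$ is small. Together they have at most $N$ members for large $n$.

By (4.11) and (4.14), log-bandwidths from different lists are separated by at least $c(k)\,b_n(L)$. The testing bound gives $\liminf p_n(N,\delta_n)\ge1-1/k$, and $k$ is arbitrary. ∎

### 4.6 Proof of Theorem 3.2

Write $b_n=b_n(L)$. Let $c$ be the constant in the theorem and put $k=\lceil\Gamma/c\rceil$, so that $(k-1)c<\Gamma<kc$.

**Lower bound.** Fix an interior $f_0$ and $0<\beta<1$.

In case (a), $b_n=Ln^{-1/5}$ for large $n$. Apply Lemma 4.4 with $T=u/h_{f_0}$, where $u>0$ is fixed. Since $VT^{2s}\to0$, the list lies in $\mathcal C$. From (4.14) and $nh_{f_0}^5R_{f_0}\to c_K$,

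$$\frac{\log(h_{f_0}/h_f)}{b_n}\to\frac{2\beta\,w(u)\,c_K^{1/5}\,\|f_0\|_\infty}{5\|K\|^2R_{f_0}^{1/5}}.$$

In case (b), $b_n=(L/n)^{\nu/s}$ for large $n$. Define $T$ by $VT^{2s}=y$, where $0<y<B^2-|f_0|_S^2$ is fixed. The list lies in $S_\nu(B)$ by (4.13), and $h_{f_0}T\to0$. Thus

$$\frac{\log(h_{f_0}/h_f)}{b_n}\to\frac{(2\beta\|f_0\|_\infty)^{\nu/s}\,y^{2/s}}{5R_{f_0}}.$$

As $u$ or $y$ varies, these limits fill an interval. By the approximation noted at the start of Section 4.3, we can choose $f_0$ and $\beta$ to make its length arbitrarily close to $2\Gamma$. It then contains $k$ points with gaps exceeding $2c$. The corresponding $k$ lists have $o(N)$ members in all. The testing bound gives

$$\liminf p_n(N,cb_n)\ge1-1/k .$$

**Upper bound.** It suffices to construct, for each $\epsilon'>0$ and each $F$ with $|F|\le N$, a selector satisfying

$$|\log(\hat h/h_f)|\le(\Gamma+\epsilon')b_n \tag{4.15}$$

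with probability tending to one, uniformly in $F$ and $f\in F$. Given such a selector, divide the resulting confidence interval for $\log h_f$ into $k$ equal parts and choose one midpoint at random. If $\Gamma+\epsilon'<kc$, the relative error is then at most $cb_n$ with probability at least $1/k-o(1)$.

Fix a small $\epsilon>0$. Apply Lemma 4.2 with $m=\lceil(1-\epsilon)n\rceil$, $\lambda=L^{-1/4}$ and $x=L^{1/2}$. By the uniform continuity noted in Section 4.1, $\|\bar f\|_\infty/\|f\|_\infty\to1$ and $R_{\bar f}/R_f\to1$ in probability. So, with probability tending to one,

$$\|\bar f-f\|^2\le\hat V,\qquad\text{where }\ \hat V=\frac{2\|\bar f\|_\infty L}{(1-2\epsilon)n}.$$

We work on this event.

*Case (a).* Use (4.8) with $\tilde f=\bar f$. Here $\nu<1/2$ and $T_n=n^{1/5}$, so (4.9) remains valid. Since $m_h(t)=w(ht)/(k_2^2h^4)$ and $w_-\le0\le w_+$,

$$\frac{w_-\hat V}{k_2^2h^4}\le Q_h(f-\bar f)\le\frac{w_+\hat V}{k_2^2h^4}.$$

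Add the midpoint of this interval to $\hat Q_h$. By (4.6), the resulting selector satisfies $\hat h/h_f\to1$ in probability, and

$$|\log(\hat h/h_f)|\le\frac{(w_+-w_-)\hat V}{10k_2^2h_f^4R_f}+o_p(b_n)\le\frac{\Gamma_1b_n}{1-2\epsilon}+o_p(b_n).$$

This proves (4.15).

*Case (b).* We tune the filter in (4.8) as in the theory of optimal recovery (Melkman and Micchelli 1979). For fixed $U\ge1$, put

$$\Sigma_U(g)=B^2-\int_{|t|\le U}|t|^{2s}d\mu_g+1/U .$$

These functions are positive and continuous on the compact set $\mathcal C$. As $U\to\infty$ they decrease to $B^2-|g|_S^2$. By compactness,

$$\Gamma_{2,U}:=\max_{g\in\mathcal C}\frac{(2\|g\|_\infty)^{\nu/s}\,\Sigma_U(g)^{2/s}}{10R_g}\ \downarrow\ \Gamma_2 .$$

Set $\Sigma=\Sigma_U(\bar f)$, and use (4.8) with $T^{2s}=\nu\Sigma/(2\hat V)$. This $T$ depends only on the first part of the sample. It is uniformly of order $(n/L)^{1/(2s)}=o(n^{1/5})$, so (4.9) and (4.10) apply.

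With $z=|t/T|^{2s}$, we have the pointwise identity

$$(1+z)|\phi_f-\phi_{\tilde f}|^2=|\phi_f-\phi_{\bar f}|^2+z|\phi_f|^2-\frac z{1+z}|\phi_{\bar f}|^2 .$$

Because $T\to\infty$, for large $n$,

$$\int\frac{|t|^{2s}}{1+z}\,d\mu_{\bar f}\ge\int_{|t|\le U}|t|^{2s}d\mu_{\bar f}-1/U .$$

Integrating the identity therefore gives

$$\int(1+z)\,d\mu_{f-\tilde f}\le\hat V+T^{-2s}\Sigma .$$

Let $\alpha=2/s$. Then $t^4=T^4z^\alpha$ and $z^\alpha\le\alpha^\alpha(1-\alpha)^{1-\alpha}(1+z)$. Hence

$$0\le\|(f-\tilde f)''\|^2\le\alpha^\alpha(1-\alpha)^{1-\alpha}\,T^4(\hat V+T^{-2s}\Sigma)=\Sigma^{2/s}\hat V^{\nu/s}.$$

With $\gamma=\min(\nu,1)$, (4.10) shows that uniformly on $H_n$,

$$\big|Q_h(f-\tilde f)-\|(f-\tilde f)''\|^2\big|\le Ch^\gamma\int|t|^{4+\gamma}d\mu_{f-\tilde f}=O_p\{(hT)^\gamma T^{-2\nu}\}=o_p(b_n).$$

Add $\Sigma^{2/s}\hat V^{\nu/s}/2$ to $\hat Q_h$. By (4.9) and (4.6),

$$|\log(\hat h/h_f)|\le\frac{\Sigma^{2/s}\hat V^{\nu/s}}{10R_{\bar f}}+o_p(b_n)\le\frac{\Gamma_{2,U}\,b_n}{(1-2\epsilon)^{\nu/s}}+o_p(b_n).$$

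Taking $U$ large and $\epsilon$ small proves (4.15), and with it the theorem. ∎
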